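\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bZ}{\mathbf{Z}}

\title{An Exact Tail Condition for the Modified Discrepancy Principle under Noise that is i.i.d.\ in an Arbitrary Orthonormal Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jahn's modified discrepancy principle attains optimal rates in probability for polynomially and exponentially ill-posed problems under white noise of finite variance. Its analysis takes the noise to be i.i.d.\ along the singular vectors of the operator. We let the noise consist of i.i.d.\ copies of a centred variable $\eps$ of unit variance along an arbitrary orthonormal basis. The principle keeps its guarantees in every basis if and only if $\sum_\ell \sup_{t\ge 2^\ell} t\,\PP(\eps^2>t)<\infty$. Finite variance does not imply this condition. When it fails, there is a basis in which the truncation level is almost surely infinite. For polynomially ill-posed problems under H\"older source conditions we prove matching upper and lower bounds over all estimators that do not know the basis. If the radius of the source set is unknown, the optimal rate is attainable in every basis exactly under the above condition. If the radius is known and the smoothness ranges over an interval, it is attainable exactly if $t\log t\,\PP(\eps^2>t)\to0$. When the basis is known, clipping the residual restores the guarantees under finite variance alone.
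\end{abstract}

\section{Introduction}

Consider the equation $Kx=y^\delta$, where $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces of infinite dimension and $K:\mathcal X\to\mathcal Y$ is compact and has dense range. The data are $y^\delta=\hat y+\delta Z$, with $\hat y=K\hat x$ for some $\hat x\in\mathcal N(K)^\perp$, a known noise level $\delta>0$ and white noise $Z$. Let $(\sigma_j,u_j,v_j)$ be a singular system, with $\sigma_1\ge\sigma_2\ge\dots>0$ and $Kv_j=\sigma_ju_j$. Spectral cut-off approximates $\hat x$ by
$$x_k^\delta:=\sum_{j=1}^k\frac{(y^\delta,u_j)}{\sigma_j}v_j .$$
Jahn \cite{jahn21} chooses $k$ by running the discrepancy principle at every discretisation level $m$ and keeping the largest outcome. For fixed $\tau>1$,
\begin{equation}\label{dp}
k_{dp}^\delta(m):=\min\Big\{0\le k\le m:\ \sum_{j=k+1}^m(y^\delta,u_j)^2\le\tau^2m\delta^2\Big\},\qquad k_{dp}^\delta:=\sup_{m\in\N}k_{dp}^\delta(m).
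\end{equation}
This rule converges in probability for every $K$. It attains the optimal rate, with no logarithmic loss, for $\sigma_j^2=j^{-q}$ on the H\"older source sets
$$\mathcal X_{\nu,\rho}:=\Big\{\sum_j\sigma_j^\nu\xi_jv_j:\ \sum_j\xi_j^2\le\rho^2\Big\},$$
and for $\sigma_j^2=e^{-aj}$ on the logarithmic source sets
$$\mathcal X^{\log}_{p,\rho}:=\Big\{\sum_j(-\log\sigma_j^2)^{-p/2}\xi_jv_j:\ \sum_j\xi_j^2\le\rho^2\Big\}.$$
Here $q,a,\nu,p,\rho>0$, and ``optimal'' refers, as in \cite{jahn21}, to the best a priori truncation level.

A main feature of these results is that the noise needs only two moments. White noise is defined in \cite{jahn21} by $\E(Z,y)=0$ and $\E(Z,y)(Z,y')=(y,y')$. The proof of the central Proposition 3.1 there uses in addition that the coefficients $Z_j:=(Z,u_j)$ are i.i.d. This ties the noise to the operator. Independence, however, usually comes from the measuring device, whose channels need not be singular vectors of $K$. We ask how far the results extend when the two bases differ.

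Let $\eps$ be centred with $\E\eps^2=1$, and let $\eps_1,\eps_2,\dots$ be independent copies of it. For an orthonormal basis $\be=(e_i)_{i\in\N}$ of $\mathcal Y$, called the \emph{channel basis}, set
\begin{equation}\label{noise}
(Z,y):=\sum_{i=1}^\infty\eps_i\,(e_i,y),\qquad S_m:=\sum_{j=1}^mZ_j^2 .
\end{equation}
We write $\PP_\be$ to indicate the basis. This is white noise as defined in \cite{jahn21}, and $e_i=u_i$ is the case treated there. In every basis $S_m/m\to1$ in probability. But \eqref{dp} inspects all $m$ at once, so it needs a strong law of large numbers. We show that the strong law holds in every basis exactly if
\begin{equation}\label{H}
\sum_{\ell=1}^\infty h(2^\ell)<\infty,\qquad\text{where}\quad h(s):=\sup_{t\ge s}\,t\,\PP(\eps^2>t).
\end{equation}
The function $h$ is nonincreasing, is bounded by $1$ and tends to $0$. Without the supremum, \eqref{H} would just say that the variance is finite.

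The supremum arises as follows. A block of $n$ singular coefficients can be fed evenly by $t\gg n$ channels. One channel with $\eps_i^2\approx\lambda t$ then inflates the energy of the whole block by a factor of about $\lambda$. Many different blocks can use the same unfavourable $t$, each with its own channels.

Condition \eqref{H} is necessary and sufficient for \eqref{dp} to work in every basis (Theorems \ref{thA} and \ref{thB}). For polynomially ill-posed problems its failure cannot be repaired by another estimator. Theorems \ref{thC} and \ref{thD} determine, for each law of $\eps$, which logarithmic-type losses are attainable without knowledge of the basis. With that knowledge, finite variance is enough again (Theorem \ref{thE}).

The rule \eqref{dp} has since been developed in several directions. There are oracle inequalities and a link to Lepskii's method \cite{jahn22a}, an extension to Landweber iteration \cite{jahn22b}, and a version that does not use the noise level \cite{jahn22c}. These papers also require $(Z,y)/\|y\|$ to have the same law for all $y$, and they rely on the same maximal inequality for i.i.d.\ coefficients. Independent noise of finite variance in general channels is studied by Harrach, Jahn and Potthast \cite{hjp}. They work with repeated measurements and one discretisation level at a time, and obtain convergence and rates of worst-case type. Lower bounds for adaptation go back to Lepskii \cite{lepskii}. For inverse problems under Gaussian noise, see \cite{tsybakov} on severely ill-posed problems and \cite{bhr} on sequential stopping rules. Our lower bounds hold in probability and concern problems in which adaptation is free under Gaussian noise. They compare the zero signal with a mixture over scales, an idea familiar from adaptive testing \cite{spokoiny}.

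On the probabilistic side, the weak law for quadratic forms of independent variables is well understood, see \cite{yaskov}. Sufficient conditions for almost sure stability of quadratic forms with a fixed array of weights are given in \cite{ww}. The closest analogue of our strong law is due to Jamison, Orey and Pruitt \cite{jop}. For i.i.d.\ averages with bounded weights, a finite mean is not enough, while an $L\log L$ moment is. To our knowledge the criterion \eqref{H} and the lower bounds below are new.

\begin{remark}\label{rem1}
Condition \eqref{H} holds if $t\,\PP(\eps^2>t)$ is eventually nonincreasing, so it can fail only for irregular tails. It also holds if $\E[\eps^2\log(1+|\eps|)]<\infty$, because $h(s)\le\E[\eps^2;\eps^2>s]$. By monotonicity of $h$, it implies $h(t)\log t\to0$, which is equivalent to
\begin{equation}\label{H0}
t\log t\ \PP(\eps^2>t)\to0\qquad\text{as }t\to\infty .
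\end{equation}
The logarithmic moment cannot be lowered, even for \eqref{H0}. Given $0\le g(t)=o(\log t)$, choose increasing $x_n$ with $\log x_n\ge4n^3$ and $g(x_n)\le n^{-3}\log x_n$. Let $\eps$ be symmetric with $\PP(|\eps|=x_n)=n/(x_n^2\log x_n)$, and put the remaining mass on two points so that the variance is $1$. Then $\E[\eps^2g(|\eps|)]<\infty$, but \eqref{H0} fails along $t=x_n^2/2$.
\end{remark}

\section{Main Results}

Throughout, the noise is given by \eqref{noise}, the law of $\eps$ is fixed, and
$$\beta=\beta(\nu):=(\nu+1)q+1,\qquad\kappa=\kappa(\nu):=\nu q/\beta .$$
We first list the three guarantees of \cite{jahn21} for a truncation rule $k^\delta$, in a form that is uniform over the channel basis. The error counts as infinite if $k^\delta=\infty$.
\begin{itemize}
\item[(R1)] For all $K$, $\hat x$ and $\eta>0$, we have $\inf_\be\PP_\be(\|x^\delta_{k^\delta}-\hat x\|\le\eta)\to1$ as $\delta\to0$.
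\item[(R2)] If $\sigma_j^2=j^{-q}$, then for every $\nu>0$ there is a constant $C$ with
$$\inf_\be\inf_{\hat x\in\mathcal X_{\nu,\rho}}\PP_\be\big(\|x^\delta_{k^\delta}-\hat x\|\le C\rho(\delta/\rho)^\kappa\big)\to1\quad\text{as }\delta/\rho\to0.$$
\item[(R3)] If $\sigma_j^2=e^{-aj}$, then for all $p,\eta>0$,
$$\inf_\be\inf_{\hat x\in\mathcal X^{\log}_{p,\rho}}\PP_\be\big(\|x^\delta_{k^\delta}-\hat x\|\le(1+\eta)\rho\,(\log(\rho^2/\delta^2))^{-p/2}\big)\to1\quad\text{as }\delta/\rho\to0.$$
\end{itemize}
The first two theorems settle when the rule \eqref{dp} has these properties.

\begin{theorem}\label{thA}
Suppose that \eqref{H} holds. Then $S_m/m\to1$ almost surely in every channel basis. For every $\tau>1$, the rule $k_{dp}^\delta$ is almost surely finite and satisfies {\rm(R1)--(R3)}.
\end{theorem}

\begin{theorem}\label{thB}
Suppose that \eqref{H} fails. Then for every $K$ there is a channel basis in which, almost surely,
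$$\limsup_{m\to\infty}S_m/m=\infty\qquad\text{and}\qquad k_{dp}^\delta=\infty\quad\text{for all }\tau,\ \delta\text{ and }\hat x .$$
\end{theorem}

One might try to avoid this by raising the threshold, by bounding $m$, or by giving up spectral cut-off. To cover all such attempts, we call any family of Borel maps $T_\delta:\R^\N\to\mathcal X$, $\delta>0$, a \emph{basis-free estimator}, and write $T^\delta:=T_\delta\big(((y^\delta,u_j))_{j\in\N}\big)$. It sees all singular coefficients. It may depend on $K$ and on the law of $\eps$, but not on $\be$.

Losses are measured by a \emph{penalty}, by which we mean a nondecreasing function $\Lambda:[1,\infty)\to[1,\infty)$ with $\sup_t\Lambda(t^2)/\Lambda(t)<\infty$. Examples are $\Lambda(t)=(1+\log t)^\gamma$ with $\gamma\ge0$. The penalised rate is
$$r_\nu(\delta,\rho):=\rho\Big(\frac{\delta}{\rho}\sqrt{\Lambda(\rho/\delta)}\Big)^{\kappa},$$
so that $\Lambda\equiv1$ gives the rate in (R2). For $M\le\infty$, let $k^\delta_{\Lambda,M}$ be the rule \eqref{dp} with threshold $\tau^2m\Lambda(m)\delta^2$ and with the supremum restricted to $m\le M$.

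The next theorem treats the regime $\delta/\rho\to0$ of \cite{jahn21}, in which the radius is unknown. Its lower bound holds even if $\nu$ is known.

\begin{theorem}\label{thC}
Let $\sigma_j^2=j^{-q}$ and $\nu>0$, and let $\Lambda$ be a penalty.
\begin{itemize}
\item[(a)] Suppose that $\sum_\ell h(2^\ell)/\Lambda(2^\ell)<\infty$. Then for every $\tau>1$ the rule $k^\delta_{\Lambda,\infty}$ satisfies {\rm(R2)} with the rate $r_\nu(\delta,\rho)$. For the respective operators it also satisfies {\rm(R1)} and {\rm(R3)}.
\item[(b)] Suppose that $\sum_\ell h(2^\ell)/\Lambda(2^\ell)=\infty$. Then for every basis-free estimator and all $\delta,\eta>0$ there is a channel basis $\be$ such that, for every $C>0$,
$$\liminf_{\rho\to\infty}\ \inf_{\hat x\in\mathcal X_{\nu,\rho}}\PP_\be\big(\|T^\delta-\hat x\|\le C\,r_\nu(\delta,\rho)\big)\le\eta .$$
\end{itemize}
\end{theorem}

Taking $\Lambda\equiv1$ shows that no basis-free estimator attains the rate (R2) for a larger class of noise laws than the rule \eqref{dp} does. If the radius is known and only the smoothness is unknown, the criterion is slightly weaker.

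\begin{theorem}\label{thD}
Let $\sigma_j^2=j^{-q}$ and $0<\nu_1<\nu_2$, and let $\Lambda$ be a penalty. For a basis-free estimator and a constant $C>0$ put
$$\Pi_\be(\delta):=\inf_{\nu\in[\nu_1,\nu_2]}\ \inf_{\hat x\in\mathcal X_{\nu,1}}\PP_\be\big(\|T^\delta-\hat x\|\le C\,r_\nu(\delta,1)\big).$$
\begin{itemize}
\item[(a)] Suppose that $h(t)\log t/\Lambda(t)\to0$ as $t\to\infty$. Then spectral cut-off with the rule $k^\delta_{\Lambda,\delta^{-2}}$, for any $\tau>1$ and a suitable $C$, satisfies $\inf_\be\Pi_\be(\delta)\to1$ as $\delta\to0$.
\item[(b)] Otherwise, for every basis-free estimator and every $C$ there is a channel basis with $\liminf_{\delta\to0}\Pi_\be(\delta)<1$.
\end{itemize}
In particular, the rate without penalty is attainable in this sense if and only if \eqref{H0} holds.
\end{theorem}

\begin{remark}
Let $\eps$ be symmetric with $\PP(\eps^2=2^{2^n})=a_n2^{-2^n}$ for large $n$, where $\sum_n a_n<\infty$, and with the remaining mass on two points. Then $a_n\le h(2^\ell)\le\sum_{k\ge n}a_k$ for $2^{n-1}\le\ell<2^n$ and large $n$.

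For $a_n=2^{-\alpha n}$ with $0<\alpha\le1$, this gives $h(t)\asymp(\log t)^{-\alpha}$. In both theorems the penalty $(1+\log t)^\gamma$ is then attainable exactly for $\gamma>1-\alpha$. For $a_n=2^{-n}/n$, condition \eqref{H0} holds and \eqref{H} fails. So an upper bound on $m$, which appears in \cite{jahn21} as a computational matter, can decide between optimal convergence and an infinite truncation level.

Finally, $\Lambda(t)=(1+\log t)^2$ satisfies the assumption of Theorem \ref{thC}(a) for every law. Hence {\rm(R1)} and {\rm(R3)} can always be recovered, and there is no analogue of our lower bounds for them.
\end{remark}

The unfavourable basis in the last two theorems depends on the estimator. This is unavoidable, because a rule that knows the basis can clip outliers in the manner of Huber \cite{huber}. Let $P_m$ be the orthogonal projection onto the span of $u_1,\dots,u_m$, and let $\psi_c(s):=\max(-c,\min(s,c))$. For $m\in\mathbb D:=\{1,2,4,\dots\}$ and $y\in\mathcal Y$ define the clipped residual
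\begin{equation}\label{clip}
\Psi_m(y):=\sum_{i:\,P_me_i\ne0}\psi_{c_{m,i}}\Big(\frac{(y^\delta-y,e_i)}{\delta}\Big)P_me_i,\qquad c_{m,i}:=\max\big(21\sqrt m,\ \|P_me_i\|^{-1}\big).
\end{equation}
Let $k_{cl}^\delta$ be the smallest $k\ge0$ for which some rational linear combination $y$ of $u_1,\dots,u_k$ satisfies
$$\|\Psi_m(y)\|\le5\sqrt m\qquad\text{for all }m\in\mathbb D\text{ with }m\ge k .$$
Rational coefficients serve only to make the rule measurable.

\begin{theorem}\label{thE}
For every centred $\eps$ of unit variance, the rule $k_{cl}^\delta$ is almost surely well defined and finite, and it satisfies {\rm(R1)--(R3)}.
\end{theorem}

Like \eqref{dp}, this rule uses neither the singular values nor the law of $\eps$. We make no claim about its computational cost.

\section{Proofs}

We write $w(t):=t\Lambda(t)$, $R:=\rho/\delta$, $\hat x_j:=(\hat x,v_j)$ and $b(k):=\|\hat y-P_k\hat y\|$. Every penalty satisfies $\Lambda(t^c)\lesssim\Lambda(t)$ for fixed $c$, and grows at most like a power of $\log t$.

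Let $P$ be an orthogonal projection of rank $m$ in $\mathcal Y$, and set $p_i:=\|Pe_i\|^2$. Then $p_i\le1$ and $\sum_ip_i=m$. For independent centred $\xi_i$ with variances at most $1$,
\begin{equation}\label{quad}
\Big\|\sum_i\xi_iPe_i\Big\|^2=\sum_ip_i\xi_i^2+Q,\qquad\E Q=0,\quad\E Q^2\le2m .
\end{equation}
Indeed, $Q=2\sum_{i<i'}(Pe_i,e_{i'})\xi_i\xi_{i'}$ is an orthogonal series, and $\sum_{i,i'}(Pe_i,e_{i'})^2=m$. The identity is clear for finite sums and passes to the limit in $L^1$.

The following proposition replaces Proposition 3.1 of \cite{jahn21}.

\begin{proposition}\label{prop:max}
In every channel basis and for all $m\in\N$ and $z\ge1$,
\begin{equation}\label{tail}
\PP_\be(S_m>m+2z)\le\frac{6m}{z}\Big(h(\sqrt z)+\frac1{\sqrt z}\Big).
\end{equation}
Moreover, for $\gamma>1$ there are $C_\gamma$ and $k_\gamma$ such that, for $k_\gamma\le k\le M\le\infty$,
\begin{equation}\label{max}
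\PP_\be\big(S_m>\gamma w(m)\text{ for some }k\le m\le M\big)\le C_\gamma\sum_{\ell:\ k^{1/4}\le2^\ell\le M}\Big(\frac{h(2^\ell)}{\Lambda(2^\ell)}+2^{-\ell}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Apply \eqref{quad} with $P=P_m$ and $\xi_i=\eps_i$. Put $Y_i:=\min(p_i\eps_i^2,z)$ and $H:=h(\sqrt z)+z^{-1/2}$. For $p_i>0$, splitting the integral at $\sqrt z$ gives
$$\E Y_i^2=2p_i^2\int_0^{z/p_i}s\,\PP(\eps^2>s)\,ds\le2p_i^2\Big(\sqrt z+\frac z{p_i}h(\sqrt z)\Big)\le2p_izH .$$
If $S_m>m+2z$, then some $Y_i$ equals $z$, or $\sum_iY_i>m+z$, or $Q>z$. Since $\E\sum_iY_i\le m$, each of the first two events has probability at most $z^{-2}\sum_i\E Y_i^2\le2mH/z$. The third has probability at most $2m/z^2\le2mH/z$. This proves \eqref{tail}.

Now put $\vartheta:=\sqrt\gamma$, $x_r:=k\vartheta^r$ and $z_r:=(\gamma-\vartheta)w(x_r)/2$ for $r\ge0$. Suppose that $S_m>\gamma w(m)$ for some $m\in[x_r,x_{r+1})$. Then $m':=\lfloor x_{r+1}\rfloor$ satisfies $S_{m'}>\gamma w(x_r)\ge m'+2z_r$. Let $\ell:=\lfloor\frac13\log_2x_r\rfloor$. For $k\ge k_\gamma$ we have $k^{1/4}\le2^\ell\le\min(\sqrt{z_r},x_r)$. By \eqref{tail}, the event in question has probability at most
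$$\frac{12\vartheta}{\gamma-\vartheta}\cdot\frac{h(2^\ell)+2^{-\ell}}{\Lambda(2^\ell)} .$$
Each $\ell$ arises from a number of indices $r$ that is bounded in terms of $\gamma$. Summing over $x_r\le M$ yields \eqref{max}.
\end{proof}

All upper bounds follow from one property of a truncation rule $k^\delta$, which isolates the mechanism of \cite{jahn21}. For constants $c_1,c_2>0$ and events $\Omega_k$ determined by the noise, it reads
\begin{equation}\label{key}
b(k)\le c_1\sqrt{w(k)}\,\delta\quad\Longrightarrow\quad k^\delta\le k\ \text{ and }\ b(k^\delta)\le c_2\sqrt{w(k)}\,\delta\ \text{ on }\Omega_k .
\end{equation}

\begin{proposition}\label{prop:rates}
Suppose that \eqref{key} holds for all $k$, and that $\inf_\be\PP_\be(\Omega_k)\to1$ as $k\to\infty$. Then $k^\delta$ satisfies {\rm(R1)}, {\rm(R3)}, and {\rm(R2)} with the rate $r_\nu(\delta,\rho)$. The last assertion uses the assumptions only for $R^{1/\beta}\le k\le R^2$, and it holds uniformly for $\nu$ in compact subintervals of $(0,\infty)$.
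\end{proposition}

\begin{proof}
If $k$ satisfies the premise of \eqref{key}, then on $\Omega_k$ and for every $j_0\in\N$,
\begin{equation}\label{split}
\|x^\delta_{k^\delta}-\hat x\|^2\le\delta^2\sum_{j\le k}\frac{Z_j^2}{\sigma_j^2}+\frac{c_2^2w(k)\delta^2}{\sigma_{j_0}^2}+\sum_{j>j_0}\hat x_j^2 .
\end{equation}
Here we used $\sum_{k^\delta<j\le j_0}\hat x_j^2\le b(k^\delta)^2/\sigma_{j_0}^2$. It remains to choose $k$ and $j_0$.

For (R1), let $k_0=k_0(\delta)\to\infty$ so slowly that $w(k_0)\delta^2/\sigma_{k_0}^2\to0$. Let $k$ be the smallest integer $\ge k_0$ that satisfies the premise. If $k>k_0$, then
$$c_1^2w(k-1)\delta^2<b(k-1)^2\le\sigma_k^2\sum_{j\ge k}\hat x_j^2 .$$
Since $w(k)\lesssim w(k-1)$, in both cases $w(k)\delta^2/\sigma_k^2\to0$. With $j_0=k$, the expectation of the right-hand side of \eqref{split} tends to $0$.

For (R2), take $j_0=k=\lceil c_3(R^2/\Lambda(R))^{1/\beta}\rceil$ with $c_3\ge1$. For large $R$ we have $R^{1/\beta}\le k\le R^2$, so $\Lambda(k)\asymp\Lambda(R)$ with constants independent of $c_3$. Since $b(k)^2\le\rho^2k^{1-\beta}\le c_3^{-\beta}k\Lambda(R)\delta^2$, the premise holds if $c_3$ is large. By \eqref{tail}, $S_k\le3k$ with probability tending to $1$. In that case \eqref{split} is bounded by a constant times
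$$\delta^2\Lambda(R)k^{q+1}+\rho^2k^{-\nu q}\lesssim r_\nu(\delta,\rho)^2 .$$
All constants can be chosen uniformly for $\nu$ in a compact interval.

For (R3), put $L:=\log R^2$ and
$$k:=\Big\lceil\frac{L-(p+1)\log L+c_3}a\Big\rceil,\qquad j_0:=\Big\lfloor\frac{L-(p+2)\log L}a\Big\rfloor .$$
Then $b(k)^2\le\rho^2e^{-ak}(ak)^{-p}\le(1+o(1))e^{-c_3}ak\delta^2$, so the premise holds if $c_3$ is large. The first term of \eqref{split} has expectation $O(\rho^2L^{-p-1})$. The second is $O(\rho^2L^{-p-1}\Lambda(k))=o(\rho^2L^{-p})$. The third is at most $\rho^2(aj_0)^{-p}=(1+o(1))\rho^2L^{-p}$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{thA}, \ref{thC}(a) and \ref{thD}(a)}

We check \eqref{key} for $k^\delta=k^\delta_{\Lambda,M}$ and $k\le M$, with $c_1=(\tau-1)/2$, $c_2=2\tau$ and
$$\Omega_k:=\Big\{\sqrt{S_m}\le\frac{\tau+1}2\sqrt{w(m)}\ \text{ for all }k\le m\le M\Big\}.$$
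Assume the premise and work on $\Omega_k$. For $k<m\le M$,
$$\Big(\sum_{j=k+1}^m(y^\delta,u_j)^2\Big)^{1/2}\le b(k)+\delta\sqrt{S_m}\le\tau\sqrt{w(m)}\,\delta .$$
The levels $m\le k$ return at most $k$ in any case, so $k^\delta\le k$. As $k^\delta$ is at least the outcome of level $m=k$,
$$b(k^\delta)\le\Big(\sum_{j=k^\delta+1}^k(y^\delta,u_j)^2\Big)^{1/2}+\delta\sqrt{S_k}+b(k)\le2\tau\sqrt{w(k)}\,\delta .$$
This proves \eqref{key}. Theorem \ref{thC}(a) now follows from \eqref{max} and Proposition \ref{prop:rates}.

For Theorem \ref{thD}(a) we have $M=R^2$ and need only $R^{1/\beta(\nu_2)}\le k\le M$. The sum in \eqref{max} then has $O(\log k)$ terms. It is therefore
$$O\Big(\frac{h(k^{1/4})\log k}{\Lambda(k^{1/4})}+k^{-1/4}\Big)=o(1),$$
and Proposition \ref{prop:rates} applies again.

Under \eqref{H} we may take $\Lambda\equiv1$. This gives (R1)--(R3), and \eqref{max} gives $\limsup_m S_m/m\le1$ almost surely. For $c>0$, \eqref{quad} shows that $S_m\ge\sum_ip_i\min(\eps_i^2,c)+Q$. The right-hand side has mean $m\,\E\min(\eps^2,c)$ and variance $O(m)$. Apply Chebyshev's inequality and the Borel--Cantelli lemma along the squares $m=r^2$, and use that $S_m$ is monotone. We obtain $\liminf_m S_m/m\ge\E\min(\eps^2,c)$, and letting $c\to\infty$ proves the strong law. Consequently $k_{dp}^\delta(m)=0$ for all large $m$, so $k^\delta_{dp}$ is finite. \qed

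\subsection{Proof of Theorem \ref{thB}}\label{sec:blocks}

We first fix blocks that are used in all lower bounds. In each of them $h>0$ everywhere. Let numbers $1\le\lambda_\ell\le2^\ell$ be given for $\ell\ge\ell_0$, where $\ell_0\ge3$. Put
$$n_\ell:=2^\ell,\qquad J_\ell:=\{j\text{ odd}:\ 2n_\ell<j<4n_\ell\},$$
so that $|J_\ell|=n_\ell$. Choose $s_\ell\ge8^\ell$ with $s_\ell\PP(\eps^2>s_\ell)\ge h(8^\ell)/2$. Since $4s_\ell\PP(\eps^2>4s_\ell)\le h(8^\ell)$,
$$\pi_\ell:=\PP(s_\ell<\eps^2\le4s_\ell)\ge\frac{h(8^\ell)}{4s_\ell}.$$
Let $t_\ell$ be the largest power of two not exceeding $s_\ell/\lambda_\ell$. Then
\begin{equation}\label{blocks}
t_\ell\ge n_\ell^2,\qquad t_\ell\pi_\ell\ge\frac{h(8^\ell)}{8\lambda_\ell},\qquad(s_\ell,4s_\ell]\subset[\lambda_\ell t_\ell,8\lambda_\ell t_\ell].
\end{equation}
The block $J_\ell$ will be fed by a group of $t_\ell$ channels. A channel of this group is an \emph{outlier} if $s_\ell<\eps_i^2\le4s_\ell$.

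If $\sum_\ell h(2^\ell)/\Lambda(2^\ell)=\infty$, we can choose the $\lambda_\ell$ so that
\begin{equation}\label{lambda}
\lambda_\ell/\Lambda(2^\ell)\to\infty\qquad\text{and}\qquad\sum_\ell h(8^\ell)/\lambda_\ell=\infty .
\end{equation}
Indeed, the terms $h(2^\ell)/\Lambda(2^\ell)$ are nonincreasing, so the sum over every third term diverges. Hence $\sum_\ell h(8^\ell)/\Lambda(2^\ell)=\infty$. Let $\omega_\ell\le\ell$ be the partial sums of this series, and set $\lambda_\ell:=\max(1,\omega_\ell)\Lambda(2^\ell)$. The Abel--Dini theorem gives \eqref{lambda}, and $\lambda_\ell\le2^\ell$ for large $\ell$.

Now suppose that \eqref{H} fails, and use \eqref{lambda} with $\Lambda\equiv1$. Choose disjoint sets $J_\ell'$ of even integers with $|J'_\ell|=t_\ell-n_\ell$. A Hadamard matrix of order $t_\ell$ provides an orthonormal basis of the span of $\{u_j:j\in J_\ell\cup J_\ell'\}$ all of whose coordinates are $\pm t_\ell^{-1/2}$. These vectors form the $\ell$-th group of channels. The unused $u_j$ complete the channel basis. By \eqref{quad},
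$$\sum_{j\in J_\ell}Z_j^2=\frac{n_\ell}{t_\ell}\sum_{i\text{ in group }\ell}\eps_i^2+Q_\ell,\qquad\PP(|Q_\ell|>n_\ell)\le\frac2{n_\ell}.$$
The groups are independent. Group $\ell$ contains an outlier with probability at least $1-e^{-t_\ell\pi_\ell}\ge h(8^\ell)/(16\lambda_\ell)$. By the two Borel--Cantelli lemmas, almost surely
$$\sum_{j\in J_\ell}Z_j^2\ge(\lambda_\ell-1)n_\ell\qquad\text{for infinitely many }\ell .$$
As $\lambda_\ell\to\infty$, it follows that $\limsup_m S_m/m=\infty$. For such $\ell$ and $m=4n_\ell$, the residual norm at any $k\le2n_\ell$ is at least $\delta\sqrt{(\lambda_\ell-1)n_\ell}-\|\hat y\|$. This exceeds $\tau\sqrt m\,\delta$ once $\ell$ is large. Thus $k_{dp}^\delta(4n_\ell)>2n_\ell$ infinitely often, whatever $\tau$, $\delta$ and $\hat x$ are. \qed

\subsection{Proof of Theorems \ref{thC}(b) and \ref{thD}(b)}

We now make an outlier look like a signal in the block $J_\ell$. The difficulty is that a group of channels has $t_\ell-n_\ell$ further directions. The estimator sees these as well, and their energy would reveal the outlier. We therefore randomise the basis and dilute these directions in a chain of ever larger rotations.

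We keep the notation of Section \ref{sec:blocks}. Write $\bZ:=(Z_j)_{j\in\N}$, and let $d_{TV}$ be the largest difference of probabilities of a Borel set. In this subsection the basis is random and independent of $(\eps_i)$, and $\PP$ averages over it too.

\subsubsection{A random channel basis}

We use two facts about spheres. The first is due to Diaconis and Freedman \cite{df}. For $1\le n\le t-4$, the law of the first $n$ coordinates of a uniform point on the sphere of radius $\sqrt t$ in $\R^t$ is within $2(n+3)/(t-n-3)$ of $N(0,I_n)$ in $d_{TV}$. For $n\ge8$ and $t\ge n^2$ this is at most $4/n$.

For the second, let $d\ge2$ and let $U_d$ consist of the first $d$ coordinates of a uniform unit vector in $\R^{2d}$. Then for $E>0$ and $D\ge0$,
\begin{equation}\label{scale}
d_{TV}\big(\sqrt E\,U_d,\ \sqrt{E+D}\,U_d\big)\le\sqrt d\,D/E .
\end{equation}
To see this, note that the direction of $U_d$ is independent of $\|U_d\|^2$, which has the law ${\rm Beta}(d/2,d/2)$. The density of $\log\|U_d\|^2$ is unimodal. It is bounded by the maximum of the beta density, which is $2\Gamma(\frac{d+1}2)/(\sqrt\pi\,\Gamma(\frac d2))\le\sqrt d$. Shifting a unimodal density by $s$ changes its law by at most $s$ times its maximum. The shift here is $\log(1+D/E)\le D/E$.

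\begin{proposition}\label{prop:basis}
There are disjoint sets $A_\ell\subset\N$ with $|A_\ell|=t_\ell$ and a random channel basis such that $d_{TV}(\bZ,\bZ^*)\le14\cdot2^{-\ell_0}$, where $\bZ^*$ has the following form. For $\ell\ge\ell_0$,
$$(Z_j^*)_{j\in J_\ell}=\sqrt{V_\ell}\,G_\ell,\qquad V_\ell:=\frac1{t_\ell}\sum_{i\in A_\ell}\eps_i^2,\qquad G_\ell\sim N(0,I_{n_\ell}).$$
The $G_\ell$, the $\eps_i$ with $i\in\bigcup_\ell A_\ell$, and the vector of all remaining coordinates of $\bZ^*$ are independent.
\end{proposition}

\begin{proof}
We construct a random orthonormal basis $(f_j)$ of $\ell^2(\N)$ consisting of finitely supported vectors, and set $e_i:=\sum_jf_j(i)u_j$. Then $\be$ is an orthonormal basis of $\mathcal Y$, and $Z_j=\sum_if_j(i)\eps_i$.

Put $d_{\ell_0-1}:=0$. By the weak law of large numbers we can choose integers $d_\ell$ with
\begin{equation}\label{dl}
d_\ell\ge d_{\ell-1}+t_\ell,\qquad\sqrt{d_\ell}\ge2^\ell\sum_{k=\ell_0}^\ell t_k,\qquad\PP\Big(\sum_{i\le d_\ell}\eps_i^2<\frac{d_\ell}2\Big)\le2^{-\ell}.
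\end{equation}
Partition $\N$ into sets $A_\ell$ and $F_\ell$, $\ell\ge\ell_0$, with $|A_\ell|=t_\ell$ and $|F_\ell|=2d_\ell-d_{\ell-1}-(t_\ell-n_\ell)\ge d_\ell$. The basis is drawn in two rounds.
\begin{enumerate}
\item Independently for each $\ell$, draw a uniformly distributed orthonormal basis of $\R^{A_\ell}$. Its first $n_\ell$ vectors become the $f_j$ with $j\in J_\ell$. Let $\mathcal L_\ell$ be the span of the others.
\item Start with $\mathcal W_{\ell_0-1}:=\{0\}$. For $\ell=\ell_0,\ell_0+1,\dots$, draw a uniformly distributed orthonormal basis of the $2d_\ell$-dimensional space
$$\mathcal M_\ell:=\mathcal W_{\ell-1}\oplus\mathcal L_\ell\oplus\R^{F_\ell}.$$
Its first $d_\ell$ vectors become the $f_j$ for the next $d_\ell$ indices $j\notin\bigcup_kJ_k$. Let $\mathcal W_\ell$ be the span of the others.
\end{enumerate}
The $f_j$ are orthonormal. To see that they are complete, fix $i\in A_k\cup F_k$. For $\ell\ge k$, the distance of the $i$-th unit vector from the span of the $f_j$ is at most the norm of its projection onto $\mathcal W_\ell$. The expected square of this norm halves whenever $\ell$ increases by one. Hence $(f_j)$ is almost surely a basis.

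Let $g_\ell\in\R^{d_\ell}$ collect the coordinates $Z_j$ created at stage $\ell$ of the second round. Condition on all $\eps_i$ and on the first round. Put $\Phi_\ell:=\sum_{i\in F_\ell}\eps_i^2$, and let $D_\ell$ be the squared norm of the projection of $(\eps_i)$ onto $\mathcal L_{\ell_0}\oplus\dots\oplus\mathcal L_\ell$. The squared norm of the projection of $(\eps_i)$ onto $\mathcal M_\ell$ is
$$E_\ell=D_\ell+\sum_{k\le\ell}\Phi_k-\sum_{k<\ell}\|g_k\|^2 .$$
Given the earlier stages, $g_\ell$ has the law of $\sqrt{E_\ell}\,U_{d_\ell}$.

Define a second chain $(g^0_\ell,E^0_\ell)$ by the same recursion with every $D_\ell$ replaced by $0$. It satisfies $E_\ell^0\ge\Phi_\ell$. If the two chains agree before stage $\ell$, then $E_\ell=E_\ell^0+D_\ell$. Couple them maximally at each stage. By \eqref{scale} and \eqref{dl}, the unconditional probability that they ever differ is at most
$$\sum_{\ell\ge\ell_0}\Big(\PP(\Phi_\ell<d_\ell/2)+\frac{2\,\E D_\ell}{\sqrt{d_\ell}}\Big)\le\sum_{\ell\ge\ell_0}3\cdot2^{-\ell}=6\cdot2^{-\ell_0}.$$
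The conditional law of $(g^0_\ell)$ depends only on $(\Phi_\ell)$. So $(g_\ell^0)$ is independent of the pair formed by the first round and the $\eps_i$ with $i\in\bigcup_\ell A_\ell$.

Finally, given these $\eps_i$, the blocks $(Z_j)_{j\in J_\ell}$ are independent. Each consists of $n_\ell$ coordinates of a uniform point on the sphere of radius $\sqrt{t_\ell V_\ell}$ in $\R^{t_\ell}$. Replacing them by $\sqrt{V_\ell}\,G_\ell$ costs at most $\sum_\ell4/n_\ell=8\cdot2^{-\ell_0}$.
\end{proof}

For a finite nonempty set $I$ of integers $\ge\ell_0$, put $\mu_I:=\sum_{\ell\in I}h(8^\ell)/(8\lambda_\ell)$ and
$$\Theta_I:=\bigcup_{\ell\in I}\Theta_\ell,\qquad\Theta_\ell:=\Big\{\theta\in\R^\N:\ {\rm supp}\,\theta\subset J_\ell,\ \ \tfrac12\lambda_\ell n_\ell\le\|\theta\|^2\le16\lambda_\ell n_\ell\Big\}.$$

\begin{proposition}\label{prop:mix}
Take the basis of Proposition \ref{prop:basis}, and let $\eta_0:=16\cdot2^{-\ell_0}$. For every $I$ there is a random sequence $\theta$, independent of basis and noise, with $\PP(\theta\notin\Theta_I)\le\eta_0$ and
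$$\PP(\theta+\bZ\in B)\le\eta_0+\sqrt{(1+1/\mu_I)\big(\PP(\bZ\in B)+\eta_0\big)}$$
for all Borel sets $B\subset\R^\N$.
\end{proposition}

\begin{proof}
Let $N$ be the number of outliers in the groups $A_\ell$, $\ell\in I$. By \eqref{blocks}, $\mu:=\E N\ge\mu_I$. By independence, $\E N^2\le\mu^2+\mu$.

Independently of everything else, draw a channel $\iota$, where $i\in A_\ell$ with $\ell\in I$ has probability $\pi_\ell/\mu$. Let $\ell$ now denote its group. Draw $\zeta$ from the law of $\eps^2$ conditioned on $(s_\ell,4s_\ell]$, and draw an independent $G'\sim N(0,I_{n_\ell})$. Let $\theta$ equal $\sqrt{\zeta/t_\ell}\,G'$ on $J_\ell$ and vanish elsewhere. We have $\lambda_\ell\le\zeta/t_\ell\le8\lambda_\ell$. By Chebyshev's inequality, $\|G'\|^2\in[n_\ell/2,2n_\ell]$ except with probability at most $8/n_\ell$. Thus $\PP(\theta\notin\Theta_I)\le\eta_0$.

Define $\bZ^{**}$ like $\bZ^*$, but with $\eps_\iota^2$ replaced by $\zeta$. Given $\iota$, $\zeta$ and the $\eps_i$ in the groups, the laws of $\bZ^{**}$ and $\theta+\bZ^*$ differ only on $J_\ell$. There they are $N(0,vI_{n_\ell})$ and $N(0,v'I_{n_\ell})$, where $v\ge\zeta/t_\ell\ge1$ and $v'=v+\eps_\iota^2/t_\ell$. With $x:=v'/v-1$, the Kullback--Leibler divergence of the second from the first is
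$$\frac{n_\ell}2\big(x-\log(1+x)\big)\le\frac{n_\ell x^2}4 .$$
By Pinsker's inequality their distance is at most $\sqrt{n_\ell}\,\eps_\iota^2/t_\ell$. Taking expectations gives $d_{TV}(\theta+\bZ^*,\bZ^{**})\le2^{-\ell_0}$, and hence $d_{TV}(\theta+\bZ,\bZ^{**})\le\eta_0$.

Given $\iota=i\in A_\ell$, the modified sequence of squares has density $\chi_{\{i\text{ is an outlier}\}}/\pi_\ell$ with respect to the original one. Averaging over $\iota$ gives the density $N/\mu$. By the Cauchy--Schwarz inequality,
$$\PP(\bZ^{**}\in B)=\E\Big[\frac N\mu\,\chi_{\{\bZ^*\in B\}}\Big]\le\sqrt{(1+1/\mu)\,\PP(\bZ^*\in B)} .$$
The claim follows because $\PP(\bZ^*\in B)\le\PP(\bZ\in B)+\eta_0$.
\end{proof}

To $\theta\in\Theta_\ell$ we associate the solution $\hat x_\theta:=\delta\sum_j\theta_j\sigma_j^{-1}v_j$, whose data coefficients are $\delta(\theta+\bZ)$. Since $\sigma_j^2=j^{-q}$ and $2n_\ell<j<4n_\ell$ on $J_\ell$,
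\begin{equation}\label{radius}
\|\hat x_\theta\|^2\ge\tfrac12\delta^2\lambda_\ell n_\ell^{q+1},\qquad\hat x_\theta\in\mathcal X_{\nu,\rho_\ell}\quad\text{with}\quad\rho_\ell^2:=4\delta^2\lambda_\ell(4n_\ell)^\beta .
\end{equation}
From $\beta(1-\kappa)=q+1$ we get $r_\nu(\delta,\rho_\ell)^2=\delta^2(4\lambda_\ell)^{1-\kappa}(4n_\ell)^{q+1}\Lambda(\rho_\ell/\delta)^\kappa$. Therefore
\begin{equation}\label{sep}
\|\hat x_\theta\|^2\ge4^{-q-3}\Big(\frac{\lambda_\ell}{\Lambda(\rho_\ell/\delta)}\Big)^{\kappa}r_\nu(\delta,\rho_\ell)^2 .
\end{equation}

\subsubsection{Unknown radius}

We prove Theorem \ref{thC}(b), and may assume $\eta<1$. Choose $\lambda_\ell$ as in \eqref{lambda}, and take $\ell_0$ so large that $2\eta_0+2\sqrt{\eta_0}\le\eta$. Choose $M_0$ such that
$$B:=\{z\in\R^\N:\ \|T_\delta(\delta z)\|>M_0\}$$
satisfies $\PP(\bZ\in B)\le\eta_0$. By \eqref{lambda} there are finite sets $I_k$ with $\min I_k\to\infty$ and $\mu_{I_k}\ge1$. The corresponding sequences $\theta^{(k)}$ of Proposition \ref{prop:mix} satisfy
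$$\PP\big(\theta^{(k)}\notin\Theta_{I_k}\ \text{ or }\ \theta^{(k)}+\bZ\in B\big)\le2\eta_0+2\sqrt{\eta_0}\le\eta .$$
Let $\phi_k(\be)$ be the conditional probability of this event given the basis. By Fatou's lemma there is a channel basis $\be$ with $\liminf_k\phi_k(\be)\le\eta$. Whenever $\phi_k(\be)<1$, some deterministic $\theta\in\Theta_{I_k}$ has $\PP_\be(\theta+\bZ\in B)\le\phi_k(\be)$. Let $\ell\in I_k$ be its level.

The ratio $\rho_\ell/\delta$ is bounded by a fixed power of $2^\ell$, so $\Lambda(\rho_\ell/\delta)\lesssim\Lambda(2^\ell)$. By \eqref{lambda}, \eqref{radius} and \eqref{sep}, the three quantities $\rho_\ell$, $\|\hat x_\theta\|$ and $\|\hat x_\theta\|/r_\nu(\delta,\rho_\ell)$ tend to infinity with $k$. For every $C$ and large $k$, the bound $\|T^\delta-\hat x_\theta\|\le Cr_\nu(\delta,\rho_\ell)$ therefore forces $\|T^\delta\|>M_0$. When $\hat x=\hat x_\theta$, this has probability at most $\phi_k(\be)$. \qed

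\subsubsection{Known radius}

We prove Theorem \ref{thD}(b). By assumption there are $c_0>0$ and $x_k\to\infty$ with $h(x_k)\log x_k\ge c_0\Lambda(x_k)$. Suppose that, for some estimator and some $C$, we have $\Pi_\be(\delta)\to1$ in every basis.

Fix $\beta(\nu_1)<\beta'<\beta''<\beta(\nu_2)$. Put $L:=\log_2\delta^{-2}$ and
$$I_\delta:=\{\ell\in\N:\ L/\beta''\le\ell\le L/\beta'\}.$$
There is $C'\ge1$ with $\Lambda(1/\delta)\le C'\Lambda(2^\ell)$ for $\ell\in I_\delta$. Set $\lambda_\ell:=\omega\Lambda(2^\ell)$, where the constant $\omega\ge C'$ satisfies $4^{-q-3}(\omega/C')^{\kappa(\nu_1)}\ge9C^2$.

We let $\delta\to0$ along $\delta=x_k^{-1/6}$. Then $8^\ell\le8^L=x_k$ for $\ell\in I_\delta$, and $|I_\delta|\asymp\log x_k$. Hence, for large $k$,
$$\mu_{I_\delta}\ge\frac{|I_\delta|\,h(x_k)}{8\omega\Lambda(x_k)}\ge\mu_0>0,$$
where $\mu_0$ does not depend on $\ell_0$. Now take $\ell_0$ so large that $\lambda_\ell\le2^\ell$ for $\ell\ge\ell_0$ and
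\begin{equation}\label{eta}
2\eta_0+\sqrt{(1+1/\mu_0)\eta_0}<1 .
\end{equation}

For $\ell\in I_\delta$, determine $\nu$ by requiring $\rho_\ell=1$ in \eqref{radius}. This means
$$\beta(\nu)=\frac{L-\log_2(4\lambda_\ell)}{\ell+2}=\frac L\ell+o(1),$$
uniformly in $\ell\in I_\delta$. So $\nu\in[\nu_1,\nu_2]$ for small $\delta$. By \eqref{sep}, every $\theta\in\Theta_\ell$ gives a solution $\hat x_\theta\in\mathcal X_{\nu,1}$ with $\|\hat x_\theta\|\ge3Cr_\nu(\delta,1)$. Since $\kappa$ increases with $\nu$, also $r_\nu(\delta,1)\ge r_{\nu_2}(\delta,1)$ for small $\delta$.

Let $B_\delta:=\{z:\|T_\delta(\delta z)\|>Cr_{\nu_2}(\delta,1)\}$. Considering $\hat x=0$ and $\hat x=\hat x_\theta$, we obtain in every basis
$$\PP_\be(\bZ\in B_\delta)\le1-\Pi_\be(\delta),\qquad\PP_\be(\theta+\bZ\notin B_\delta)\le1-\Pi_\be(\delta)\quad\text{for all }\theta\in\Theta_{I_\delta}.$$
Now average over the random basis and the random $\theta$ of Proposition \ref{prop:mix}. By dominated convergence, $\PP(\bZ\in B_\delta)\to0$ and $\liminf\PP(\theta+\bZ\in B_\delta)\ge1-\eta_0$. The proposition then yields $1-\eta_0\le\eta_0+\sqrt{(1+1/\mu_0)\eta_0}$, which contradicts \eqref{eta}. \qed

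\subsection{Proof of Theorem \ref{thE}}

For $m\in\mathbb D$ write $p_i:=\|P_me_i\|^2$ and $\psi_i:=\psi_{c_{m,i}}$, and omit the channels with $p_i=0$. We first control the noise.

\begin{proposition}\label{prop:clip}
Almost surely, the series \eqref{clip} converges for all $m$ and $y$, and $\|\Psi_m(y)-\Psi_m(y')\|\le\|y-y'\|/\delta$. The events
$$\Omega_k:=\Big\{\|\Psi_m(\hat y)\|\le3\sqrt m\ \text{ and }\sum_{i:\,\eps_i^2>m}p_i\le\frac12\ \text{ for all }m\in\mathbb D,\ m\ge k\Big\}$$
satisfy $\inf_\be\PP_\be(\Omega_k)\to1$ as $k\to\infty$.
\end{proposition}

\begin{proof}
Let $\alpha_i:=\E\psi_i(\eps)$ and $\xi_i:=\psi_i(\eps_i)-\alpha_i$. As $\eps$ is centred,
$$|\alpha_i|\le\E(|\eps|-c_{m,i})_+\le\frac1{4c_{m,i}}\le\frac{\sqrt{p_i}}4 ,$$
so $\sum_i\alpha_i^2\le m/16$. Thus $\Psi_m(\hat y)=\sum_i\xi_iP_me_i+\sum_i\alpha_iP_me_i$ converges almost surely, and its second part has norm at most $\sqrt m/4$. Each $\psi_i$ is $1$-Lipschitz. Parseval's identity therefore gives convergence for all $y$, together with the Lipschitz bound.

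The sum $\sum_ip_i\psi_i(\eps_i)^2$ has mean at most $m$. If $c_{m,i}^2=1/p_i$, then $p_i^2\,\E\psi_i(\eps)^4\le p_i$. Otherwise $c_{m,i}^2=441m$. So the variance of the sum is at most $m+m\,\E\min(\eps^2,441m)^2$. Let $Q$ be as in \eqref{quad} for the present $\xi_i$. By the inequalities of Chebyshev and Markov, the three bounds
$$\sum_ip_i\psi_i(\eps_i)^2\le2m,\qquad Q\le m,\qquad\sum_{i:\,\eps_i^2>m}p_i\le\frac12$$
hold except with probability at most
$$\frac{3+\E\min(\eps^2,441m)^2}{m}+2m\,\PP(\eps^2>m).$$
This is summable over $m\in\mathbb D$, because $\sum_{m\in\mathbb D}\min(x,441m)^2/m\lesssim x$ and $\sum_{m\in\mathbb D,\,m<x}m\le2x$ for all $x\ge0$. When the three bounds hold, \eqref{quad} gives
$$\|\Psi_m(\hat y)\|\le\Big(\big(\sqrt2+\tfrac14\big)^2m+m\Big)^{1/2}+\frac{\sqrt m}4<3\sqrt m .\qedhere$$
\end{proof}

We verify \eqref{key} with $\Lambda\equiv1$, $c_1=1$ and $c_2=30$. Let $b(k)\le\sqrt k\,\delta$ and work on $\Omega_k$. Some rational combination $y$ of $u_1,\dots,u_k$ has $\|y-\hat y\|\le2\sqrt k\,\delta$. It satisfies $\|\Psi_m(y)\|\le5\sqrt m$ for all $m\in\mathbb D$ with $m\ge k$. Hence $k_{cl}^\delta\le k$.

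Now let $y$ be an element that is admissible for $k_{cl}^\delta$. Choose $m\in\mathbb D$ with $k\le m<2k$, and put $z:=(P_m\hat y-y)/\delta$ and $z_i:=(z,e_i)$. Since $z=P_mz$, we have $z_i^2\le p_i\|z\|^2$. The point $\hat y-\delta z$ is at distance $b(m)\le\sqrt m\,\delta$ from $y$, so $\|\Psi_m(\hat y-\delta z)\|\le6\sqrt m$. Consequently
\begin{equation}\label{mono}
\sum_i\big(\psi_i(\eps_i+z_i)-\psi_i(\eps_i)\big)z_i=\big(\Psi_m(\hat y-\delta z)-\Psi_m(\hat y),z\big)\le9\sqrt m\,\|z\| .
\end{equation}
Suppose that $s:=20\sqrt m/\|z\|\le1$. As $\psi_i$ is nondecreasing, every summand on the left is nonnegative and is at least $(\psi_i(\eps_i+sz_i)-\psi_i(\eps_i))z_i$. If $\eps_i^2\le m$, then $|\eps_i|+|sz_i|\le21\sqrt m$, so this expression equals $sz_i^2$. The left-hand side of \eqref{mono} is therefore at least
$$s\Big(\|z\|^2-\sum_{i:\,\eps_i^2>m}z_i^2\Big)\ge\frac s2\|z\|^2=10\sqrt m\,\|z\| ,$$
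which is a contradiction. Hence $\|z\|<20\sqrt m$, and
$$b(k_{cl}^\delta)\le\|\hat y-y\|\le21\sqrt m\,\delta\le30\sqrt k\,\delta .$$
This proves \eqref{key}. Its premise holds for all large $k$, so $k_{cl}^\delta$ is almost surely finite. Propositions \ref{prop:rates} and \ref{prop:clip} give (R1)--(R3). \qed

\end{document}
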